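\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\n}{^{(n)}}
\newcommand{\inc}{\operatorname{in}}
\newcommand{\codim}{\operatorname{codim}}

\title{The Maximal Rate of Chaos in the\\ Belief Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When belief propagation does not converge, a small change in the data can be amplified at every iteration. The general bound on the amplification factor is the Perron eigenvalue $\lambda_1$ of the non-backtracking matrix of the factor graph. We show that the true limit, outside a negligible set of models, is $\sqrt{\lambda_1}$. On every connected graph with at least two independent cycles, the Lyapunov exponent is at most $\frac12\log\lambda_1$ for almost every model. Conversely, any smaller value is exceeded on an open set of positive models, over a suitable alphabet. We also determine how rare the faster trajectories are. For $\frac12<\alpha<1$, the models with exponent at least $\alpha\log\lambda_1$ form a set of Hausdorff codimension at least $2-1/\alpha$, and this is again optimal on every such graph. The upper bounds come from a convexity property of the constants that normalization discards.
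\end{abstract}

\section{Introduction}

Let $\x=(x_i)_{i\in\V}$ be a finite family of variables with values in $\{1,\ldots,q\}$, and let $\F$ be a family of subsets of $\V$, called factors. We consider probability measures
\begin{equation}\label{eq:joint}
p(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a),
\end{equation}
where the potentials $\phi_i$ and $\psi_a$ are positive unless stated otherwise. The factor graph $\G$ has node set $\V\cup\F$ and edge set $\E=\{ai: i\in a\}$. We take it connected, and write $C=|\E|-|\V|-|\F|+1$ for its number of independent cycles.

Belief propagation (BP) estimates the marginals of \eqref{eq:joint} by passing messages along the edges \citep{Pearl}. It converges when $C\le1$ \citep{Weiss}, and on any graph when the interactions are weak \citep{TJ,Ihler,MK}. Much is known about its fixed points: they are the stationary points of the Bethe free energy \citep{YFW}, their stability is related to its Hessian \citep{WF}, and in the binary case the complex ones have been counted \citep{Watanabe}. Less is known about trajectories that do not settle. These occur even when the fixed point is unique \citep{Knoll}, and chaotic ones have been observed in iterative decoders \citep{Kocarev}.

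Our starting point is the study of normalization by \citet{MLF}. They show that normalizing the messages has no effect on the beliefs, and they relate stability to the Perron eigenvalue $\lambda_1$ of a non-backtracking matrix. They end by observing that the beliefs obey a ``product sum'' recursion which involves the graph alone, the model entering through the initial condition. The study of this recursion, and thus of what all models on one graph have in common, is left open there.

We determine here, for each graph, how unstable the recursion can be. Contraction estimates such as those of \citet{Ihler} and \citet{MK} bound its Lyapunov exponent by a quantity that approaches $\log\lambda_1$ for strong interactions. We know of no better general bound in the literature. We prove that perturbations grow at most like $\lambda_1^{n/2+o(n)}$ for almost every model, and that this rate can be approached robustly on every graph with $C\ge2$. We also find the exact trade-off between faster rates and the size of the sets on which they occur.

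The averaging of a convex free energy over a parameter, on which the upper bound rests, is a standard device for disordered systems \citep{AW}. Related square root laws are those of \citet{KS} and \citet{CCFS}. The construction for the lower bound uses the normal realizations of \citet{Forney}, an encoding by orientations and depths similar to that of \citet{Bayati}, and the idea from wave physics that modulation in time can suppress backward transmission \citep{SA}.

Section~\ref{sec:bp} recalls the algorithm and states the main theorem. Section~\ref{sec:convex} establishes the convexity of the normalization constants, from which Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:lower} proves that they are optimal on every graph, and Section~\ref{sec:concl} lists what remains open.

\section{The belief propagation algorithm}\label{sec:bp}

One iteration of \emph{plain} BP updates all messages in parallel, without normalization:
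\begin{align}
n_{i\to a}(x_i)&=\phi_i(x_i)\prod_{a'\ni i,\,a'\ne a}m_{a'\to i}(x_i),\label{eq:n}\\
m_{a\to i}(x_i)&\gets\Theta_{ai,x_i}(m)=\sum_{\x_{a\setminus i}}\psi_a(\x_a)\prod_{j\in a\setminus i}n_{j\to a}(x_j).\label{eq:m}
\end{align}
The beliefs are the probability vectors
\begin{equation}\label{eq:b}
b_i(x_i)=\frac{\phi_i(x_i)}{Z_i}\prod_{a\ni i}m_{a\to i}(x_i),\qquad
b_a(\x_a)=\frac{\psi_a(\x_a)}{Z_a}\prod_{i\in a}n_{i\to a}(x_i).
\end{equation}
We write $m\n$ for the messages after $n$ iterations, and $b\n$ for the vector of all the beliefs. Rescaling the messages by positive constants at any step leaves $b\n$ unchanged \citep[Proposition~4.2]{MLF}. A message is called \emph{normalized} when its entries sum to $1$.

The dependencies between messages are recorded by the matrix $A$ indexed by $\E$, with
\[
A_{ai,a'j}=1\quad\text{if } j\in a\cap a',\ j\ne i,\ a'\ne a,
\]
and $0$ otherwise. Its spectral radius is $\lambda_1$. It satisfies $\lambda_1>1$ when $C\ge2$ (Lemma~\ref{lem:core}).

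A model is identified with the vector $\omega=(\log\phi,\log\psi)$ in a Euclidean space $\Omega_q$. The next lemma collects two known facts; see \citet{FLA} for the first and \citet[Section~4]{MLF} for the second.

\begin{lem}\label{lem:gauge}
\textup{(i)} Let $m^0$ be positive messages, and let $\omega\star m^0$ be the model with potentials $\phi_i\prod_{a\ni i}m^0_{a\to i}$ and $\psi_a/\prod_{i\in a}m^0_{a\to i}$. Then BP on $\omega\star m^0$ started from $1$ has the same beliefs as BP on $\omega$ started from $m^0$.

\textup{(ii)} Fix $\omega$ and let $m^0$ depend smoothly on $t$. There is a constant $c$ such that the normalized messages $\tilde m\n$ satisfy $\|\partial_t\tilde m\n\|\le c\|\partial_tb\n\|$ for all $n\ge1$.
\end{lem}

\begin{proof}
By induction, the messages of $\omega\star m^0$ are $m\n/m^0$, which gives (i). For (ii), \eqref{eq:b} shows that $m_{a\to i}(x_i)\propto\psi_a(\x_a)b_i(x_i)/b_a(\x_a)$ when $\x_{a\setminus i}$ is fixed. The normalized messages are thus smooth functions of the beliefs. For $n\ge1$, the ratio of two entries of $m\n_{a\to i}$ is at most $\max\psi_a/\min\psi_a$, so the beliefs stay bounded away from zero.
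\end{proof}

\begin{defin}
Start BP from $m^{(0)}\equiv1$. The \emph{exponent} of the model $\omega$ is
\[
\chi(\omega)=\limsup_{n\to\infty}\frac1n\log\|Db\n(\omega)\|,
\]
where $D$ is the differential with respect to $\omega$. For $\alpha>0$ we set
\[
E_q(\alpha)=\{\omega\in\Omega_q:\ \chi(\omega)\ge\alpha\log\lambda_1\}.
\]
\end{defin}

By Lemma~\ref{lem:gauge}(i), $\chi$ accounts for perturbations of the initial messages as well as of the potentials. The map $\omega\mapsto b^{(0)}$ is a submersion onto a product of open simplices, so $\chi$ is also the upper Lyapunov exponent of the product sum recursion at $b^{(0)}$.

The codimension of a subset of $\Omega_q$ means $\dim\Omega_q$ minus its Hausdorff dimension. Our main result is the following.

\begin{theo}\label{thm:main}
Let $\G$ be any connected factor graph with $C\ge2$.
\begin{enumerate}
\item[(i)] For every $q$, almost every $\omega\in\Omega_q$ satisfies $\chi(\omega)\le\frac12\log\lambda_1$.
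\item[(ii)] For every $\alpha\in(0,\frac12)$, there is a $q$ such that $E_q(\alpha)$ has nonempty interior.
\item[(iii)] For every $\alpha\in(\frac12,1)$,
\[
\inf_q\ \codim E_q(\alpha)=2-\frac1\alpha .
\]
\end{enumerate}
\end{theo}

We assume $C\ge2$ from now on. The letter $c$ denotes positive constants whose value may change between occurrences.

\section{Normalization constants and convexity}\label{sec:convex}

Since the beliefs do not depend on the normalization, we are free to work with plain messages. Their advantage is that they are computed without any division.

The upper bounds hold in a wider setting than that of Theorem~\ref{thm:main}. Call \emph{affine family} a family of models and initial messages, indexed by $\omega\in\R^d$, in which each entry of $\phi$, $\psi$ and $m^{(0)}$ is either identically zero or the exponential of an affine function of $\omega$. We require only that the constants $Z_i$ and $Z_a$ never vanish. Examples are the space $\Omega_q$, a fixed model with varying initial messages, and a fixed parity-check code with varying channel log-likelihoods.

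\begin{lem}\label{lem:convex}
In an affine family, let $W$ be a nonzero entry of $m\n$, of $Z_i\n b_i\n$ or of $Z_a\n b_a\n$, or one of the constants $Z_i\n$, $Z_a\n$. Then $\log W$ is smooth and convex in $\omega$, and $\|\nabla\log W\|\le R_n$ on $\R^d$, where $R_n=\lambda_1^{n+o(n)}$.
\end{lem}

\begin{proof}
Sums and products of log-convex functions are log-convex, which gives the first claim. The norm of the logarithmic gradient of a sum is at most the largest such norm among its terms. For a product, it is at most the sum of these norms. Let $u\n_{ai}$ be the supremum of $\|\nabla\log m\n_{a\to i}(x)\|$ over $\omega$ and over the nonzero entries. Then \eqref{eq:n} and \eqref{eq:m} give $u^{(n+1)}\le Au\n+c\mathbf 1$ entrywise. The bound follows from $\|A^n\|^{1/n}\to\lambda_1>1$ and from \eqref{eq:b}.
\end{proof}

In particular $\|Db\n\|\le cR_n$, so $\chi\le\log\lambda_1$ everywhere. The improvement comes from the fact that any variation of a belief forces the logarithm of its normalization constant to bend.

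\begin{prop}\label{prop:key}
Let $b$ be the belief of one node at time $n$, and let $L$ be the logarithm of its normalization constant. With primes denoting derivatives along any line of $\R^d$,
\begin{equation}\label{eq:key}
\sum_x\frac{b'(x)^2}{b(x)}\le L''\qquad\text{and}\qquad|b''(x)|\le L''\quad\text{for all }x,
\end{equation}
where $x$ ranges over the support of $b$.
\end{prop}

\begin{proof}
Write $b(x)=e^{l_x-L}$, where $l_x$ is convex by Lemma~\ref{lem:convex}. Then $b'(x)=b(x)(l_x'-L')$, and
\[
b''(x)=\gamma_x-b(x)L'',\qquad\text{where}\quad\gamma_x=\frac{b'(x)^2}{b(x)}+b(x)\,l_x''\ge0 .
\]
Summing over $x$ gives $\sum_x\gamma_x=L''$, hence the first inequality. Both $\gamma_x$ and $b(x)L''$ lie in $[0,L'']$, hence the second.
\end{proof}

A first consequence concerns the multiple counting of evidence. Recall that $Z_i\n$ is the partition function of the computation tree of depth $n$ rooted at $i$ \citep{Weiss}.

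\begin{cor}\label{cor:count}
Suppose that the variable $j$ has $N$ copies in this tree, and multiply one entry of $\phi_j$ by $e^t$. Then
\[
\int_{\R}\sum_x\frac{\bigl(\partial_tb_i\n(x)\bigr)^2}{b_i\n(x)}\,dt\le N .
\]
\end{cor}

\begin{proof}
$Z_i\n$ is a polynomial in $e^t$ of degree at most $N$ with nonnegative coefficients, so $0\le L'\le N$. Now integrate \eqref{eq:key}.
\end{proof}

Thus an observation that is counted $N$ times has an influence of order at most $\sqrt N$ in quadratic mean, whatever the graph and the interactions.

\section{Upper bounds on instability}\label{sec:upper}

\subsection{Size of the exceptional set}

A belief is bounded, so it cannot keep a large slope for long. By Proposition~\ref{prop:key}, a large slope therefore uses up a definite part of the curvature of $L$. We write $B(\omega,r)$ for Euclidean balls and $\Delta$ for the Laplacian.

\begin{lem}\label{lem:ball}
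Let $f:\R^d\to[0,1]$ and $L:\R^d\to\R$ be smooth, with $|f''|\le L''$ along every line. If $\|\nabla f(\omega)\|\ge2/r$, then
\[
\int_{B(\omega,3r)}\Delta L\ge c_d\,r^{d-2},
\]
where $c_d>0$ depends only on $d$.
\end{lem}

\begin{proof}
After subtracting from $L$ its tangent plane at $\omega$, we may assume $L(\omega)=0$, $\nabla L(\omega)=0$ and $L\ge0$. Let $v$ be the unit vector along $\nabla f(\omega)$. By the mean value theorem, $\partial_vf\le1/r$ somewhere between $\omega$ and $\omega+rv$. Therefore
\[
\partial_vL(\omega+rv)\ge\int_0^r|\partial_v^2f(\omega+tv)|\,dt\ge\frac1r,
\]
and convexity gives $L(\omega+2rv)\ge1$. By Jensen's inequality, the mean of $L$ on $B(\omega+2rv,r)$ is at least $1$. Its mean on $B(\omega,3r)$ is then at least $3^{-d}$.

Let $\sigma(\rho)$ be the mean of $L$ on the sphere of center $\omega$ and radius $\rho$. This function is convex and nonnegative with $\sigma(0)=0$, hence nondecreasing. It follows that $\sigma(3r)\ge3^{-d}$ and $\sigma'(3r)\ge3^{-d}/(3r)$. By the divergence theorem, the integral in the statement equals $|S^{d-1}|(3r)^{d-1}\sigma'(3r)$.
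\end{proof}

The exponent $\chi$ is defined for an affine family by the same formula as before. The next theorem contains part (i) of Theorem~\ref{thm:main} and the inequality $\ge$ in part (iii).

\begin{theo}\label{thm:upper}
In any affine family with $d$ parameters, and for $\frac12<\alpha<1$, the set $\{\chi\ge\alpha\log\lambda_1\}$ has Hausdorff dimension at most $d-2+1/\alpha$. In particular, $\chi\le\frac12\log\lambda_1$ almost everywhere.
\end{theo}

\begin{proof}
Fix $\rho>0$ and $\beta\in(\frac12,\alpha)$, and set $r_n=2\lambda_1^{-\beta n}$. Let $f$ be an entry of $b\n$, and $L$ the logarithm of the corresponding normalization constant. Choose a maximal $6r_n$-separated subset of
\[
S_f=\{\omega\in B(0,\rho):\ \|\nabla f(\omega)\|\ge2/r_n\}.
\]
The open balls of radius $3r_n$ around its points are disjoint, and for large $n$ they lie in $B(0,\rho+1)$. By Lemma~\ref{lem:ball}, the nonnegative function $\Delta L$ has integral at least $c_dr_n^{d-2}$ on each of them. By Lemma~\ref{lem:convex} and the divergence theorem, its integral on $B(0,\rho+1)$ is at most $cR_n$.

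Consequently the union $S_n$ of the sets $S_f$, over the entries $f$ of $b\n$, is covered by at most $cR_nr_n^{2-d}$ balls of radius $6r_n$. Every point of $B(0,\rho)$ with $\chi\ge\alpha\log\lambda_1$ belongs to infinitely many $S_n$. The series $\sum_nR_nr_n^{2-d+s}$ converges for $s>d-2+1/\beta$, so these points form a set of zero $s$-dimensional measure. It remains to let $\beta\to\alpha$ and $\rho\to\infty$. The last claim follows since $d-2+1/\alpha<d$ for all $\alpha>\frac12$.
\end{proof}

The bound $\frac12\log\lambda_1$ thus applies to every model for almost every initialization, and to every code for almost every channel output. In each case the derivative is taken with respect to the parameters that vary.

The proof also covers damping with step $\gamma\in(0,1)$. For the rule $m\gets m^{1-\gamma}\Theta(m)^\gamma$, replace $A$ by $(1-\gamma)I+\gamma A$ in Lemma~\ref{lem:convex}. Linear damping of normalized messages is equivalent to $m\gets(1-\gamma)|\Theta(m)|\,m+\gamma|m|\,\Theta(m)$, where $|\cdot|$ is the sum of the entries of a message; here $A$ is replaced by $I+A$.

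\subsection{Number of distinguishable trajectories}

The same square root appears in a statement that has no exceptional set.

\begin{prop}\label{prop:entropy}
Fix an affine family and a bounded set $S\subset\R^d$. For $0<\varepsilon<1$, the set $S$ can be split into at most $c\,(\lambda_1^{n/2+o(n)}/\varepsilon)^d$ parts, on each of which every entry of $b^{(0)},\ldots,b\n$ varies by at most $\varepsilon$.
\end{prop}

\begin{proof}
Let $\mathcal L$ be the sum of the logarithms of all the normalization constants up to time $n$. It is convex, with $\|\nabla\mathcal L\|\le R=\lambda_1^{n+o(n)}$. Set $\Xi(\omega)=\omega+\nabla\mathcal L(\omega)/R$, and let $f$ be one of the entries considered. The first inequality of \eqref{eq:key}, on the segment from $\omega$ to $\omega'$, gives
\[
|f(\omega')-f(\omega)|^2\le\int_0^1(f')^2\,dt
\le\langle\nabla\mathcal L(\omega')-\nabla\mathcal L(\omega),\omega'-\omega\rangle
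\le R\,\|\Xi(\omega')-\Xi(\omega)\|^2 .
\]
The set $\Xi(S)$ is bounded uniformly in $n$. Cut it into pieces of diameter $\varepsilon/\sqrt R$.
\end{proof}

\section{Optimality on every graph}\label{sec:lower}

We now construct unstable models on the given graph. We first realize a polynomial map inside BP, using potentials with zeros. We then show that expansion survives when the potentials are made positive, and finally choose the polynomial map.

\subsection{From polynomial maps to BP}

The \emph{core} $\Hc$ of $\G$ is obtained by repeatedly deleting nodes of degree one. Lemma~\ref{lem:core} provides an edge $e_0$ of $\Hc$ such that
\begin{equation}\label{eq:N}
N:=(A^k)_{e_0,e_0}=\lambda_1^{k+o(k)}
\end{equation}
along an infinite sequence of integers $k$. In what follows, $k$ is a large term of this sequence.

For a model on $\Hc$, let $\Phi$ consist of $k$ plain iterations followed by normalization. We view $\Phi$ as a rational map on the affine space $\mathcal A$ of families of real messages whose entries sum to $1$.

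Let $P:\R^\kappa\to\R^\kappa$ be a map whose components are nonzero homogeneous polynomials of degree $N$ with nonnegative coefficients. It acts on the open simplex $\mathcal S$ of $\R^\kappa$ by $\hat P(y)=P(y)/\sum_jP_j(y)$.

\begin{prop}\label{prop:embed}
There are an integer $q$, nonnegative potentials on $\Hc$, and affine coordinates $(y,w)$ on $\mathcal A$ such that, for every $y\in\mathcal S$:
\begin{enumerate}
\item[(i)] up to a constant factor per message, each entry of the point $(y,0)$ is $0$, $1$ or a coordinate of $y$;
\item[(ii)] $\Phi$ is smooth near $(y,0)$, and $\Phi(y,0)=(\hat P(y),0)$;
\item[(iii)] the differential of the $w$-component of $\Phi$ vanishes at $(y,0)$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

By \eqref{eq:N}, the available degree has the same exponential order as the degree of $\Theta^k$ itself. This is what will make the constant $\frac12$ sharp. Property (iii) says that the surface $w=0$ attracts nearby messages, although information travels both ways along every edge.

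\subsection{Positive potentials}

Let $Y\subset\mathcal S$ be compact. Suppose that a neighborhood of $Y\cup\hat P(Y)$ carries smooth coordinates $(s,r)$, where $s$ is real or angular and $r$ is real or absent. Tangent vectors are given the norm $\max(|\dot s|,|\dot r|,\|\dot w\|)$, and are called \emph{horizontal} when this norm equals $|\dot s|$. A map is \emph{$(\Gamma,\eta)$-expanding} on a set if, at each point, its differential is within $\eta\Gamma$ in operator norm of one of the two maps
\[
(\dot s,\dot r,\dot w)\mapsto(\pm\Gamma\dot s,0,0).
\]
For $\hat P$, the coordinate $w$ is omitted.

\begin{lem}\label{lem:robust}
Suppose that $\hat P$ is $(\Gamma,\frac18)$-expanding on $Y$, and let $\theta>0$. After rescaling $w$, there are $\delta>0$ and a nonempty open set $O\subset\Omega_q$ of models on $\G$ with the following property. For $\omega\in O$, start the messages outside $\Hc$ from $1$. Then the normalized messages of $\Hc$ at times $0,k,2k,\ldots$ evolve by successive maps $\Phi_1,\Phi_2,\ldots$ such that, on $U=Y\times\{\|w\|\le\delta\}$:
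\begin{enumerate}
\item[(i)] if $\Phi_l(y,w)=(y',w')$, then $\|y'-\hat P(y)\|<\theta$ and $\|w'\|<\delta$;
\item[(ii)] $D\Phi_l$ preserves horizontal vectors, and multiplies their norm by a factor between $3\Gamma/4$ and $5\Gamma/4$.
\end{enumerate}
If the orbit of positive initial messages $m^0$ stays in $U$, then
\begin{equation}\label{eq:chilow}
\chi(\omega\star m^0)\ge\frac1k\log\frac{3\Gamma}4 .
\end{equation}
\end{lem}

\begin{proof}
Multiplying $w$ by a large constant makes the block $\partial y'/\partial w$ of $D\Phi$ as small as we wish on $Y\times\{0\}$. By Proposition~\ref{prop:embed}, $\Phi$ is then $(\Gamma,\frac16)$-expanding there, and its $w$-component is $O(\|w\|^2)$. For small $\delta$, it is therefore $(\Gamma,\frac15)$-expanding on $U$ and satisfies (i).

Extend the model to $\G$ by giving potential $1$ to the nodes outside $\Hc$, and by making the factors of $\Hc$ independent of the outside variables. Let $O$ be the set of positive models whose entries differ from these by less than $\varepsilon$.

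The part of $\G$ outside $\Hc$ consists of trees, each attached at one node. The messages that they send towards $\Hc$ do not depend on those of $\Hc$. Up to a constant, a message from an outside factor has entries in $(1-\varepsilon,1+\varepsilon)$. Up to a constant, a message from an outside variable only averages the adjacent factor over that variable. Hence the normalized messages of $\Hc$ follow BP on $\Hc$, with time-dependent potentials within $O(\varepsilon)$ of the original ones.

It follows that $\Phi_l\to\Phi$ in $C^1(U)$ as $\varepsilon\to0$, uniformly in $l$ and $\omega\in O$. For small $\varepsilon$, every $\Phi_l$ satisfies (i) and is $(\Gamma,\frac14)$-expanding, which implies (ii).

Finally, move $m^0$ in a nonzero horizontal direction. By (ii), the derivative of the normalized messages at time $lk$ has norm at least $c(3\Gamma/4)^l$. Lemma~\ref{lem:gauge} turns this into \eqref{eq:chilow}.
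\end{proof}

\subsection{An open set of chaotic models}

We take for $\hat P$ a Bernstein approximation of an expanding map of the circle.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\kappa=3$, and let $\zeta_1,\zeta_2,\zeta_3$ be the cube roots of unity. The map $y\mapsto z=\sum_jy_j\zeta_j$ identifies $\mathcal S$ with a triangle containing the disc $|z|<\frac12$. Write $z=re^{\mathrm is}$ and $Y=\{\frac18\le r\le\frac38\}$.

Fix a smooth function $\xi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\frac1{10},\infty)$. For an integer $\Gamma\ge1$, set
\[
h(z)=\tfrac14\,\xi(r)\,e^{\mathrm i\Gamma s}.
\]
Then $\|Dh\|\le c\Gamma$ and $\|D^2h\|\le c\Gamma^2$. Let $X_1,\ldots,X_N$ be independent, each equal to $\zeta_j$ with probability $y_j$, and define
\[
\hat P(z)=\mathbf E\,h\Bigl(\frac{X_1+\cdots+X_N}N\Bigr).
\]
The values of $h$ lie inside the triangle. The barycentric coordinates of $\hat P$ are thus homogeneous polynomials of degree $N$ in $y$, with positive coefficients.

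The empirical mean has variance at most $1/N$, so $|\hat P-h|\le c\Gamma/\sqrt N$. Next, let $v=\sum_jv_j\zeta_j$ be a unit vector with $\sum_jv_j=0$, and let $W=(X_1+\cdots+X_{N-1})/N$. By Taylor's formula,
\[
\partial_v\hat P(z)=N\sum_jv_j\,\mathbf E\,h(W+\zeta_j/N)=\mathbf E\,\partial_vh(W)+O(\Gamma^2/N).
\]
Since $\mathbf E|W-z|\le2/\sqrt N$, we obtain $\|D\hat P-Dh\|\le c\Gamma^2/\sqrt N$.

Choose $\Gamma=\lfloor\eta\sqrt N\rfloor$. The two errors are then at most $c\eta$ and $c\eta\Gamma$. On $Y$, the map $h$ is $(s,r)\mapsto(\Gamma s,\frac14)$. Hence, for a small enough absolute constant $\eta$, the map $\hat P$ sends $Y$ into its interior and is $(\Gamma,\frac18)$-expanding on $Y$.

Apply Lemma~\ref{lem:robust} with $\theta$ so small that every $\Phi_l$ maps $U$ into itself. The interior of $U$ contains positive messages $m^0$, since the points $(y,0)$ are nonnegative. Then \eqref{eq:chilow} holds on $O\star m^0$, which is a translate of $O$ and hence open. By \eqref{eq:N}, its right-hand side tends to $\frac12\log\lambda_1$ as $k\to\infty$.
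\end{proof}

\subsection{Faster rates on Cantor sets}

A polynomial with fewer monomials gives steeper oscillations, but fewer of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By Theorem~\ref{thm:upper}, only the inequality $\le$ remains. Fix $\beta\in(\alpha,1)$, and set $\Gamma=\lfloor N^\beta\rfloor$ and $K=\lfloor N^{1-\beta}\rfloor$. Then $K\Gamma\le N$, and $\Gamma/K\to\infty$ as $k\to\infty$. Take $\kappa=2$, $y=(y_0,y_1)$, $s=\log(y_1/y_0)$, and
\[
P_\nu(y)=\sum_{\substack{0\le j\le K\\ j\equiv\nu\ (\mathrm{mod}\ 2)}}e^{-\Gamma j^2/(2K)}\,y_1^{\Gamma j}\,y_0^{N-\Gamma j},\qquad\nu=0,1 .
\]
For $0\le j<K$, let $s_j=(j+\frac12)/K$ and $I_j=[s_j-2/\Gamma,\,s_j+2/\Gamma]$. For large $k$, these intervals are disjoint and contained in $(0,1)$. Let $Y$ be their union.

The ratio of the terms of indices $j+1$ and $j$ is $e^{\Gamma(s-s_j)}$. Let $j^*\in\{j,j+1\}$ and let $u\ne0$ be an integer. On $I_j$, the ratio of the terms of indices $j^*+2u$ and $j^*$ is at most $e^{-|u|(\Gamma/K-4)}$, and its logarithmic derivative is $2u\Gamma$. Summing over $u$ shows that, on $I_j$, the map $\hat P$ reads
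\[
s\mapsto(-1)^j\,\Gamma(s-s_j)+\epsilon_j(s),\qquad\epsilon_j=o(1),\quad\epsilon_j'=o(\Gamma),
\]
uniformly in $j$ as $k\to\infty$. For large $k$, it is $(\Gamma,\frac18)$-expanding on $Y$ and sends the two ends of each $I_j$ close to $-2$ and $2$, in some order.

Apply Lemma~\ref{lem:robust} with small $\theta$. Call \emph{full curve} the graph of a $C^1$ function $w(s)$ on $[0,1]$ with $\|w\|\le\delta$ and $\|w'\|\le1$. By (i) and (ii) of that lemma, the image under $\Phi_l$ of the part of a full curve above any $I_j$ contains a full curve.

Consider the messages $(y,0)$ with $y\propto(1,e^t)$. Rescale them so that their entries are $0$, $1$ or $e^t$, replace the zeros by a small positive number, and call the result $m^t$. Then $\log m^t$ is affine in $t$. After normalization, the curve $(m^t)_{-1\le t\le2}$ is as close as we wish in $C^1$ to the curve $s=t$, $w=0$. It therefore contains a full curve, on which $t\mapsto s$ is bi-Lipschitz.

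Starting from this curve, we obtain by induction $K^l$ disjoint closed subintervals of $[0,1]$ at level $l$, each of which is sent onto a full curve by $\Phi_l\circ\cdots\circ\Phi_1$. Each contains $K$ intervals of the next level, and has length between $(5\Gamma/4)^{-l}$ and $(3\Gamma/4)^{-l}$. The points of the limiting Cantor set have their whole orbit in $U$. For large $k$, \eqref{eq:N} and \eqref{eq:chilow} give $\omega\star m^t\in E_q(\alpha)$ for the corresponding values of $t$.

Give mass $K^{-l}$ to each interval of level $l$. An interval shorter than $(5\Gamma/4)^{-l}$ meets at most two of them. By the mass distribution principle, the Cantor set has dimension at least
\[
\sigma_k=\frac{\log K}{\log(5\Gamma/4)},\qquad\text{and}\qquad\lim_{k\to\infty}\sigma_k=\frac1\beta-1 .
\]

As $\omega$ ranges over $O$, the curves $t\mapsto\omega\star m^t$ are parallel lines of $\Omega_q$, which meet an orthogonal hyperplane in an open set. We now use the slicing inequality \citep[Theorem~7.7]{Mattila}: if a set $E\subset\R^d$ has zero $(d-1+\sigma)$-dimensional Hausdorff measure, with $0<\sigma<1$, then almost every line of a given direction meets $E$ in a set of zero $\sigma$-dimensional measure. It yields $\codim E_q(\alpha)\le1-\sigma_k$. Letting $k\to\infty$ and then $\beta\to\alpha$ completes the proof.
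\end{proof}

\section{Conclusion}\label{sec:concl}

The constants removed by normalization do not change the beliefs, but their convexity limits how fast the beliefs can react to the data. For every connected graph with at least two independent cycles, we have shown that:
\begin{itemize}
\item every amplification rate below $\sqrt{\lambda_1}$ is exceeded on an open set of models;
\item rates above $\sqrt{\lambda_1}$ occur only on null sets;
\item the smallest codimension of these sets depends on the graph only through $\lambda_1$.
\end{itemize}

These results bound the instability of BP and do not give a new convergence criterion. The upper bounds hold for every alphabet, whereas the extremal models use alphabets that grow as the optimum is approached. The maximal exponent for a fixed $q$, and in particular for the Ising model, remains open.

\appendix
\section{Spectral properties of the core}

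Since $C\ge2$, the core $\Hc$ is connected, has minimum degree at least two, and is not a cycle. Its nodes of degree at least three are called \emph{branch nodes}. A walk is \emph{non-backtracking} if it never reverses the step just taken.

\begin{lem}\label{lem:core}
There is an integer $\ell$ such that any $\ell$ consecutive nodes of a non-backtracking walk in $\Hc$ include a branch node. Moreover $\lambda_1>1$, and \eqref{eq:N} holds for some edge $e_0$ of $\Hc$ along an infinite sequence of integers $k$.
\end{lem}

\begin{proof}
A non-backtracking walk that returns to a node while visiting only nodes of degree two runs around a connected component which is a cycle. This is excluded, so any $\ell$ larger than the number of nodes will do.

The entries of $A^k$ count non-backtracking walks that continue a given edge by $2k$ steps. In $\Hc$, such a walk can always be continued, and in two ways at least once every $\ell$ steps. The number of walks grows exponentially, so $\lambda_1>1$.

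The series $\sum_k\operatorname{tr}(A^k)z^k$ equals $\sum_\lambda(1-\lambda z)^{-1}$, where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. Its radius of convergence is thus $1/\lambda_1$, and some diagonal entry of $A^k$ satisfies \eqref{eq:N} along a subsequence. The walks counted by a diagonal entry are closed and never backtrack. They cannot enter a pendant tree, so they lie in $\Hc$.
\end{proof}

\section{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

We take $k>\ell$ and set $T=2k$. The symbols carried by the edges will contain a direction and a \emph{phase} $t\in\mathbb Z/T\mathbb Z$. The computation advances with the phase. Any signal that travels against it meets a branch node at the wrong phase and is suppressed.

\paragraph{Symbols.}
An \emph{arc} is an oriented edge $e=(v\to v')$ of $\Hc$. We write $\bar e$ for its reverse, and $\inc(e)$ for the set of arcs $(u\to v)$ with $u\ne v'$. Orient $e_0$ from its factor to its variable. Define
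\[
N_{e,0}=\mathbf 1_{\{e=e_0\}},\qquad N_{e,t+1}=\sum_{e'\in\inc(e)}N_{e',t}\quad(0\le t<T),
\]
so that $N_{e_0,T}=N$. For $0\le t<T$, let $\Sigma_{e,t}$ be a copy of the set of words of length $N_{e,t}$ on $\kappa$ letters, all copies being disjoint. The alphabet of an edge is the union of the sets $\Sigma_{e,t}$ over its two orientations and all phases.

For $t<T-1$, let
\[
P_{e,t}:\prod_{e'\in\inc(e)}\R^{\Sigma_{e',t}}\to\R^{\Sigma_{e,t+1}}
\]
be the tensor product, that is, concatenation of words in a fixed order. For $t=T-1$, follow the tensor product by a linear map into $\R^{\Sigma_{e,0}}$. When $e\ne e_0$, this map is the sum of the coordinates. When $e=e_0$, it is a nonnegative matrix that sends $y^{\otimes N}$ to $P(y)$. Each $P_{e,t}$ is multilinear with nonnegative coefficients.

\paragraph{Potentials.}
For each node $v$ of $\Hc$, we define a function $\Psi_v$ of the symbols on the edges at $v$. Suppose that, for some arc $e$ leaving $v$ and some phase $t$, the symbol on $e$ lies in $\Sigma_{e,t+1}$ and the symbol on each $e'\in\inc(e)$ lies in $\Sigma_{e',t}$. Then $e$ and $t$ are unique, and $\Psi_v$ is the corresponding coefficient of $P_{e,t}$. In all other cases $\Psi_v=0$.

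Let $q$ be a common multiple of the numbers of tuples of symbols around the variables. A value $x_i\in\{1,\ldots,q\}$ encodes one symbol for each edge at $i$, every tuple being encoded equally often. Set $\phi_i=\Psi_i$. Let $\psi_a$ be $\Psi_a$ evaluated at the symbols that its variables assign to the edges at $a$.

\paragraph{Updates.}
Each iteration consists of the two half-steps \eqref{eq:n} and \eqref{eq:m}. We count time $\tau=0,\ldots,T$ in half-steps. Let $M_{i\to a}(\sigma)$ be the sum of $n_{i\to a}(x_i)$ over the values $x_i$ that assign the symbol $\sigma$ to the edge $ai$. After \eqref{eq:m}, the message $m_{a\to i}(x_i)$ depends only on this symbol, and we call it $M_{a\to i}(\sigma)$.

Thus, from time $1$ on and up to constant factors, $M_e$ is updated by contracting $\Psi_v$ with the messages $M_{e'}$, $e'\in\inc(e)$, where $v$ is the origin of $e$. The same holds from time $0$ if the initial messages depend only on the symbols of their edges.

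Split $M_e$ into \emph{forward blocks} $f_{e,t}\in\R^{\Sigma_{e,t}}$ and \emph{backward blocks} $g_{e,t}\in\R^{\Sigma_{\bar e,t}}$. By the definition of $\Psi_v$, the update has the form
\begin{align}
f_{e,t+1}&\gets P_{e,t}\bigl((f_{e',t})_{e'\in\inc(e)}\bigr),\label{eq:f}\\
g_{e,t}&\gets\sum_{e'\in\inc(e)}Q_{e,e',t}\bigl(g_{e',t+1},\,(f_{e'',t})_{e''\in\inc(e)\setminus\{e'\}}\bigr),\label{eq:g}
\end{align}
where the maps $Q_{e,e',t}$ are multilinear.

\paragraph{Properties (i) and (ii).}
For $y\in\mathcal S$, start from $f_{e_0,0}=y$ and $f_{e,0}=1$ on the other arcs from a factor to a variable, all remaining blocks being zero. The corresponding normalized messages form an injective affine function of $y$. We choose the coordinates on $\mathcal A$ so that this point is $(y,0)$, which gives (i).

By \eqref{eq:f} and \eqref{eq:g}, the only nonzero block of a message computed at time $\tau<T$ is $f_{e,\tau}\propto y^{\otimes N_{e,\tau}}$. At time $T$, the only nonzero block is $f_{e,0}$. It is proportional to $P(y)$ for $e=e_0$, and is a positive number otherwise. No message has zero sum, and (ii) follows.

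\paragraph{Property (iii).}
Linearize along this trajectory, allowing an arbitrary variation of the messages $M_e$ at time $1$. There remain $T-1\ge2\ell$ updates.

Consider first the update \eqref{eq:f} from time $\tau$ to $\tau+1$, with $t\not\equiv\tau$. All its arguments vanish on the trajectory. At a branch node there are at least two of them, so the variation of the result is zero. At a node of degree two, the variation comes only from a forward block on the preceding arc, whose phase again differs from the time. Going back in time, we reach a branch node within $\ell$ updates. Hence the variation of $f_{e,t}$ at time $T$ is zero for every $t\not\equiv0$.

Consider next the backward blocks, which all vanish on the trajectory. By \eqref{eq:g}, the variation of $g_{e,t}$ at time $T$ is a sum over non-backtracking walks of $T-1$ updates. Along such a walk, the update from time $\tau$ to $\tau+1$ produces the phase $t+T-1-\tau$. At a branch node, its coefficient contains a forward block of this phase, and therefore vanishes unless
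\[
t+T-1-\tau\equiv\tau\pmod T.
\]
The walk meets branch nodes at two times $\tau<\tau'$ with $\tau'-\tau\le\ell$. The two congruences would give $2(\tau'-\tau)\equiv0\pmod T$, which is impossible because $T>2\ell$. Every term of the sum is thus zero.

At time $T$, the variation is therefore confined to the blocks $f_{e,0}$. These are scalars except for $e=e_0$. After normalization the variation is tangent to the surface $w=0$, which is (iii).\qed

\begin{thebibliography}{99}

\bibitem[Aizenman and Wehr(1990)]{AW}
M.~Aizenman and J.~Wehr.
Rounding effects of quenched randomness on first-order phase transitions.
\emph{Comm. Math. Phys.}, 130:489--528, 1990.

\bibitem[Bayati et~al.(2008)]{Bayati}
M.~Bayati, C.~Borgs, A.~Braunstein, J.~Chayes, A.~Ramezanpour, and R.~Zecchina.
Statistical mechanics of Steiner trees.
\emph{Phys. Rev. Lett.}, 101:037208, 2008.

\bibitem[Chayes et~al.(1986)]{CCFS}
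J.~T. Chayes, L.~Chayes, D.~S. Fisher, and T.~Spencer.
Finite-size scaling and correlation lengths for disordered systems.
\emph{Phys. Rev. Lett.}, 57:2999--3002, 1986.

\bibitem[Forney(2001)]{Forney}
G.~D. Forney.
Codes on graphs: normal realizations.
\emph{IEEE Trans. Inform. Theory}, 47(2):520--548, 2001.

\bibitem[Furtlehner et~al.(2010)]{FLA}
C.~Furtlehner, J.-M. Lasgouttes, and A.~Auger.
Learning multiple belief propagation fixed points for real time inference.
\emph{Physica A}, 389(1):149--163, 2010.

\bibitem[Ihler et~al.(2005)]{Ihler}
A.~T. Ihler, J.~W. Fisher, and A.~S. Willsky.
Loopy belief propagation: convergence and effects of message errors.
\emph{J. Mach. Learn. Res.}, 6:905--936, 2005.

\bibitem[Kesten and Stigum(1966)]{KS}
H.~Kesten and B.~P. Stigum.
Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
\emph{Ann. Math. Statist.}, 37:1463--1481, 1966.

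\bibitem[Knoll et~al.(2016)]{Knoll}
C.~Knoll, D.~Mehta, T.~Chen, and F.~Pernkopf.
Fixed points of belief propagation: an analysis via polynomial homotopy continuation.
arXiv:1605.06451, 2016.

\bibitem[Kocarev et~al.(2006)]{Kocarev}
L.~Kocarev, F.~Lehmann, G.~M. Maggio, B.~Scanavino, Z.~Tasev, and A.~Vardy.
Nonlinear dynamics of iterative decoding systems: analysis and applications.
\emph{IEEE Trans. Inform. Theory}, 52(4):1366--1384, 2006.

\bibitem[Martin et~al.(2011)]{MLF}
V.~Martin, J.-M. Lasgouttes, and C.~Furtlehner.
The role of normalization in the belief propagation algorithm.
arXiv:1101.4170, 2011.

\bibitem[Mattila(1995)]{Mattila}
P.~Mattila.
\emph{Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\bibitem[Mooij and Kappen(2007)]{MK}
J.~M. Mooij and H.~J. Kappen.
Sufficient conditions for convergence of the sum-product algorithm.
\emph{IEEE Trans. Inform. Theory}, 53(12):4422--4437, 2007.

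\bibitem[Pearl(1988)]{Pearl}
J.~Pearl.
\emph{Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\bibitem[Sounas and Al\`u(2017)]{SA}
D.~L. Sounas and A.~Al\`u.
Non-reciprocal photonics based on time modulation.
\emph{Nature Photonics}, 11:774--783, 2017.

\bibitem[Tatikonda and Jordan(2002)]{TJ}
S.~Tatikonda and M.~Jordan.
Loopy belief propagation and Gibbs measures.
In \emph{Uncertainty in Artificial Intelligence}, pages 493--500, 2002.

\bibitem[Watanabe(2026)]{Watanabe}
Y.~Watanabe.
Counting the fixed points of binary belief propagation: generic degree, syzygies, and real solutions.
arXiv:2610.36964, 2026.

\bibitem[Watanabe and Fukumizu(2009)]{WF}
Y.~Watanabe and K.~Fukumizu.
Graph zeta function in the Bethe free energy and loopy belief propagation.
In \emph{Advances in Neural Information Processing Systems}, volume~22, pages 2017--2025, 2009.

\bibitem[Weiss(2000)]{Weiss}
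Y.~Weiss.
Correctness of local probability propagation in graphical models with loops.
\emph{Neural Computation}, 12(1):1--41, 2000.

\bibitem[Yedidia et~al.(2005)]{YFW}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss.
Constructing free-energy approximations and generalized belief propagation algorithms.
\emph{IEEE Trans. Inform. Theory}, 51(7):2282--2312, 2005.

\end{thebibliography}
\end{document}
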